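# A Coupon-Collector Proof of the Guarantees for Sampling-based Reachability Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\epsilon$-RandUP algorithm estimates a reachable set by the padded convex hull of sampled outputs. Lew, Janson, Bonalli and Pavone (2022) showed that this estimate converges almost surely and bounded its finite-sample error. They used two separate arguments, one of which rests on random set theory. In this work, we derive both theorems from one elementary lemma: the estimate is accurate as soon as each of finitely many input sets has received a sample. The asymptotic theorem follows because this waiting time is finite, and the finite-sample theorem is the union bound for its tail. The assumptions and constants are unchanged. As in the original proof, the covering balls in the finite-sample bound are centered on the boundary of the input set. An eight-point example shows that the bound is false for arbitrary centers, and that it is asymptotically exact for centers on the boundary.

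**Keywords:** reachability analysis, convex hull, coupon collector, covering number.

## 1. Introduction

Reachability analysis asks for the set of outputs that a map can produce from a given set of inputs. When the map is a simulator or a neural network, a practical approach is to evaluate it at random inputs and to enlarge the convex hull of the results by a margin $\epsilon$. Lew et al. (2022) call this method $\epsilon$-RandUP and support it with two theorems. Their convergence theorem is proved by checking a hit-or-miss criterion for random compact sets, with two applications of the Borel–Cantelli lemmas. Their finite-sample theorem is proved separately, through four lemmas.

In this work, we show that both theorems describe the same waiting time. Fix finitely many sets of inputs, so that every point on the boundary of the reachable set is close to the whole image of one of them. Once each set has received a sample, the padded hull contains that boundary, and by convexity it contains the reachable set. This observation (Lemma 1) gives the following.

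1. We prove the asymptotic theorem, for arbitrary converging padding radii, by taking the sets to be preimages of small output balls. No random set theory is needed.
2. We prove the finite-sample theorem, with its original constants, by taking the sets to be small input balls. No cover of the output set and no output distribution is needed.

The complete proofs of the lemma and of both theorems are in Appendices A.1–A.3. They use only compactness, convexity and the union bound.

One point in the original statement needs care. The notation section of Lew et al. (2022) lets covering balls have arbitrary centers, whereas their proof places the centers in the set being covered. We prove the theorem with the latter convention. With the former it is false, and Section 6 gives a counterexample and a corrected statement.

## 2. Related work

Bounding the probability that a sample misses one of finitely many sets is the classical coupon-collector estimate. Covering arguments of this kind are standard in set estimation; see Devroye and Wise (1980), and Niyogi et al. (2008, Section 5) for a formulation with general measurable sets. Dümbgen and Walther (1996) use coverings to study random convex hulls in convex sets. Brunel (2019) obtains deviation bounds from support functions and a net of directions, under a lower bound on the mass of caps.

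In reachability analysis, Lew and Pavone (2020) prove consistency of the unpadded hull by random set theory. Lew et al. (2022) weaken the sampling assumption and add the padding and the finite-sample bound. Lew et al. (2023) obtain second-order error bounds for smooth maps and sets. Liu et al. (2026a,b) use random coverings to recover the reachable set itself under a flow, and prove minimax lower bounds.

The shortest earlier route to the finite-sample theorem that we know of has two stages. One first shows that the samples form a $\delta$-cover of the input boundary. One then applies a deterministic bound $L\delta$ on the distance between convex hulls, as in Lew et al. (2023, Lemma 4.2). Our proof merges these stages and has the same ingredients, including the classical fact that a compact set lies in the convex hull of its boundary. We claim none of these ingredients as new, and for the finite-sample theorem alone the saving over that route is modest. The larger saving is that the merged statement involves no Lipschitz constant and no metric on the inputs, so it also replaces the entire proof of the asymptotic theorem.

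## 3. Problem definition

We keep the notation and theorem numbering of Lew et al. (2022). We write $\mathrm H(A)$ for the convex hull, $\partial A$ for the boundary, $\oplus$ for the Minkowski sum, $\lambda$ for Lebesgue measure, and $B(x,r)$ and $\mathring B(x,r)$ for closed and open Euclidean balls. The Hausdorff distance $d_H(K,K')$ between nonempty compact sets is the least $\eta\ge0$ such that
$$K\subseteq K'\oplus B(0,\eta)\qquad\text{and}\qquad K'\subseteq K\oplus B(0,\eta).$$
For a compact set $A$, the covering number $D(A,d)$ is the least number of closed balls of radius $d$, **centered in $A$**, that cover $A$.

Let $\mathcal X\subset\mathbb R^p$ be nonempty and compact, and let $f:\mathbb R^p\to\mathbb R^n$ be continuous. The reachable set $\mathcal Y=f(\mathcal X)$ is then compact. The inputs $x_1,x_2,\dots\in\mathcal X$ are drawn independently from a Borel probability measure $\mathbb P_{\mathcal X}$ with $\mathbb P_{\mathcal X}(\mathcal X)=1$. With $y_i=f(x_i)$, the estimators are
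$$\hat{\mathcal Y}^M=\mathrm H(\{y_1,\dots,y_M\}),\qquad \hat{\mathcal Y}^M_\epsilon=\hat{\mathcal Y}^M\oplus B(0,\epsilon).$$
Both sets are convex. The errors we study depend continuously on $(x_1,\dots,x_M)$, so they are ordinary real random variables.

The whole analysis rests on the following statement, which is proved in Appendix A.1.

**Lemma 1 (Coupon Collection).** *Let $\epsilon>0$, and let $A_1,\dots,A_N$ be Borel subsets of $\mathcal X$ such that*
$$\text{for every } y\in\partial\mathcal Y,\ \text{ some } j \text{ satisfies } f(A_j)\subseteq B(y,\epsilon).\tag{1}$$
*Let $T\in\mathbb N\cup\{\infty\}$ be the number of draws needed for every $A_j$ to receive a sample. Then*
$$\mathbb P(T>M)\le\sum_{j=1}^N\big(1-\mathbb P_{\mathcal X}(A_j)\big)^M,\tag{2}$$
*and for every $M\ge T$,*
$$\hat{\mathcal Y}^M\subseteq \mathrm H(\mathcal Y)\subseteq\hat{\mathcal Y}^M_\epsilon.\tag{3}$$

Note that (3) gives both $d_H(\hat{\mathcal Y}^M,\mathrm H(\mathcal Y))\le\epsilon$ and $\mathcal Y\subseteq\hat{\mathcal Y}^M_\epsilon$.

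## 4. Asymptotic analysis

For convergence, it is enough that outputs can land near any boundary point of the reachable set.

**Assumption 1.** *For every $y\in\partial\mathcal Y$ and $r>0$, the set $\{x\in\mathcal X: f(x)\in\mathring B(y,r)\}$ has positive $\mathbb P_{\mathcal X}$-measure.*

**Theorem 1 (Asymptotic Convergence; Lew et al., 2022).** *Suppose that Assumption 1 holds, and let the radii $\epsilon_M\ge0$ converge to $\bar\epsilon\ge0$. Then, almost surely,*
$$d_H\big(\hat{\mathcal Y}^M_{\epsilon_M},\ \mathrm H(\mathcal Y)\oplus B(0,\bar\epsilon)\big)\longrightarrow0\qquad\text{as }M\to\infty.$$

**Proof.** See Appendix A.2. Assumption 1 provides sets of positive probability that satisfy (1), so $T$ is almost surely finite. ∎

Since only finitely many sets are used at each accuracy, no uniform lower bound on their probabilities is needed. The varying radii cost one triangle inequality.

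The argument also avoids a faulty step in the original proof. A footnote in Appendix B.1 of Lew et al. (2022) places an arbitrary point of the limit set on a line through two extreme points, which is impossible for the centroid of a triangle. We draw lines only through points of $\mathcal Y$ itself, and convexity takes care of the rest of $\mathrm H(\mathcal Y)$.

## 5. Finite-sample analysis

To obtain a rate, we need to know how many sets appear in (2) and how likely each one is.

### 5.1. General finite-sample guarantees

Fix $\epsilon>0$. The first assumption controls the size of images.

**Assumption 2.** *For some $L>0$, we have $\|f(x)-f(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathcal X$.*

The second controls the mass near the input boundary.

**Assumption 3.** *For some $\Lambda^L_\epsilon>0$, every ball of radius $\epsilon/(2L)$ centered on $\partial\mathcal X$ has $\mathbb P_{\mathcal X}$-measure at least $\Lambda^L_\epsilon$.*

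**Theorem 2 (Finite-Sample Bound; Lew et al., 2022).** *Suppose that Assumptions 2 and 3 hold and that $\partial\mathcal Y\subseteq f(\partial\mathcal X)$. Set*
$$\delta_M=D\big(\partial\mathcal X,\epsilon/(2L)\big)\,(1-\Lambda^L_\epsilon)^M.$$
*Then, with probability at least $1-\delta_M$,*
$$d_H\big(\hat{\mathcal Y}^M,\mathrm H(\mathcal Y)\big)\le\epsilon\qquad\text{and}\qquad\mathcal Y\subseteq\hat{\mathcal Y}^M_\epsilon.$$

**Proof.** See Appendix A.3. The balls of a minimal cover of $\partial\mathcal X$, intersected with $\mathcal X$, satisfy (1), and (2) then gives $\delta_M$. ∎

Two of the four lemmas in the original proof transfer covering numbers and probabilities from the inputs to the outputs. They are not needed here, because all counting is done on the inputs. Lemma 1 does the work of the other two.

### 5.2. A particular setting: interior balls and a density bound

Assumption 3 can be verified from the following two conditions.

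**Assumption 4.** *For some $r>0$, each point of $\partial\mathcal X$ belongs to a closed ball of radius $r$ contained in $\mathcal X$.*

**Assumption 5.** *For some $p_0>0$, every Borel set $A\subseteq\mathcal X$ satisfies $\mathbb P_{\mathcal X}(A)\ge p_0\lambda(A)$.*

**Corollary 1 (Lew et al., 2022).** *Suppose that Assumptions 2, 4 and 5 hold and that $\partial\mathcal Y\subseteq f(\partial\mathcal X)$. Let $\vec r=(r,0,\dots,0)\in\mathbb R^p$. Then the conclusion of Theorem 2 holds with*
$$\Lambda^L_\epsilon=p_0\,\lambda\big(B(0,\epsilon/(2L))\cap B(\vec r,r)\big).$$

**Proof.** See Appendix A.4, which repeats the original volume comparison for completeness. ∎

### 5.3. Insights: what the proof uses

- **The input boundary can be replaced.** The proof of Theorem 2 uses only that $\partial\mathcal X$ is a compact subset of $\mathcal X$ whose image contains $\partial\mathcal Y$. Any other such set can take its place in Assumption 3 and in $\delta_M$. The choice $\mathcal X$ is always allowed, and gives the variant mentioned in Appendix B.2 of Lew et al. (2022).
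- **Packing numbers also work.** The sentence preceding the original theorem calls $D$ a packing number. A maximal subset of $A$ with pairwise distances greater than $d$ gives a cover of radius $d$ centered in $A$. The largest size of such a subset is therefore at least $D(A,d)$, and Theorem 2 holds under this reading too.

## 6. Results for covers with arbitrary centers

Let $D^{\rm ext}(A,d)$ be the covering number in which the centers may lie anywhere in $\mathbb R^p$, as in Section 3 of Lew et al. (2022). Define
$$\delta^{\rm ext}_M=D^{\rm ext}\big(\partial\mathcal X,\epsilon/(2L)\big)\,(1-\Lambda^L_\epsilon)^M\ \le\ \delta_M.$$
Assumption 3 says nothing about balls centered off $\partial\mathcal X$. The next result shows that no proof can get around this.

**Proposition 1.**

*(a) There is an instance satisfying the hypotheses of Theorem 2 in which, for every $M\ge5$, both conclusions fail with probability greater than $\delta^{\rm ext}_M$. In this instance, the ratio of the failure probability to $\delta_M$ tends to $1$ as $M\to\infty$.*

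*(b) Under the hypotheses of Theorem 2, with probability at least $1-\delta_M^{\rm ext}$,*
$$d_H\big(\hat{\mathcal Y}^M,\mathrm H(\mathcal Y)\big)\le3\epsilon/2\qquad\text{and}\qquad\mathcal Y\subseteq\hat{\mathcal Y}^M_{3\epsilon/2}.$$

**Proof.** See Appendix A.5. ∎

Thus $D$ cannot be replaced by $D^{\rm ext}$ in Theorem 2, and $\delta_M$ cannot be multiplied by any constant smaller than one.

## 7. Conclusion

The asymptotic and finite-sample guarantees for $\epsilon$-RandUP both follow from the time needed to sample finitely many sets. The only geometry required is that a convex set containing the boundary of a compact set contains the set itself. The resulting finite-sample bound is asymptotically exact on an explicit example. We do not know whether the factor $3/2$ in Proposition 1(b) is optimal.

## References

- V.-E. Brunel. Uniform behaviors of random polytopes under the Hausdorff metric. *Bernoulli*, 25(3):1770–1793, 2019.
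- L. Devroye and G. L. Wise. Detection of abnormal behavior via nonparametric estimation of the support. *SIAM Journal on Applied Mathematics*, 38(3):480–488, 1980.
- L. Dümbgen and G. Walther. Rates of convergence for random approximations of convex sets. *Advances in Applied Probability*, 28(2):384–393, 1996.
- T. Lew and M. Pavone. Sampling-based reachability analysis: A random set theory approach with adversarial sampling. *Conference on Robot Learning*, 2020. arXiv:2008.10180.
- T. Lew, L. Janson, R. Bonalli, and M. Pavone. A simple and efficient sampling-based algorithm for general reachability analysis. *Learning for Dynamics and Control Conference*, 2022. arXiv:2112.05745.
- T. Lew, R. Bonalli, L. Janson, and M. Pavone. Estimating the convex hull of the image of a set with smooth boundary: Error bounds and applications. arXiv:2302.13970, 2023.
- J. Liu, I. Tabbara, H. Sibai, and E. Mallada. On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity. arXiv:2607.18606, 2026a.
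- J. Liu, I. Tabbara, H. Sibai, and E. Mallada. Fundamental limits of sampling-based reachability: Geometry and flow distortion. arXiv:2610.40473, 2026b.
- P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry*, 39:419–441, 2008.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

The first $M$ samples all miss $A_j$ with probability $(1-\mathbb P_{\mathcal X}(A_j))^M$, so the union bound gives (2).

Let $M\ge T$. By (1), the convex set $\hat{\mathcal Y}^M_\epsilon$ contains $\partial\mathcal Y$. A line through any $y\in\mathcal Y$ meets $\mathcal Y$ in a compact set whose first and last points lie in $\partial\mathcal Y$, and $y$ lies between them. Hence $\hat{\mathcal Y}^M_\epsilon$ contains $\mathcal Y$, and therefore $\mathrm H(\mathcal Y)$. The other inclusion in (3) holds because every $y_i$ is in $\mathcal Y$. ∎

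### A.2. Proof of Theorem 1

Fix $\eta>0$. Cover the compact set $\partial\mathcal Y$ by finitely many open balls of radius $\eta/2$ centered on it, and let the $A_j$ be their preimages in $\mathcal X$. These sets satisfy (1) with $\epsilon=\eta$, and they have positive probability by Assumption 1. By (2), $T<\infty$ almost surely. By (3), $d_H(\hat{\mathcal Y}^M,\mathrm H(\mathcal Y))\le\eta$ for all $M\ge T$. Taking $\eta=1,\frac12,\frac13,\dots$ shows that this distance tends to zero almost surely.

Adding the same ball to two sets does not increase their distance, and changing its radius by $t$ moves a padded set by at most $|t|$. Hence, almost surely,
$$d_H\big(\hat{\mathcal Y}^M_{\epsilon_M},\mathrm H(\mathcal Y)\oplus B(0,\bar\epsilon)\big)\le d_H\big(\hat{\mathcal Y}^M,\mathrm H(\mathcal Y)\big)+|\epsilon_M-\bar\epsilon|\longrightarrow0.\qquad∎$$

### A.3. Proof of Theorem 2

Cover $\partial\mathcal X$ by $D(\partial\mathcal X,\epsilon/(2L))$ balls of radius $\epsilon/(2L)$ centered on it, and let the $A_j$ be their intersections with $\mathcal X$. Each $y\in\partial\mathcal Y\subseteq f(\partial\mathcal X)$ lies in some $f(A_j)$. This set has diameter at most $\epsilon$ by Assumption 2, so (1) holds. By Assumption 3 and (2), $\mathbb P(T>M)\le\delta_M$. When $T\le M$, (3) gives both conclusions. ∎

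### A.4. Proof of Corollary 1

Write $\rho=\epsilon/(2L)$. Let $x\in\partial\mathcal X$, and choose $\tilde x$ with $x\in B(\tilde x,r)\subseteq\mathcal X$. Since $x$ is not interior to $\mathcal X$, we have $\|x-\tilde x\|=r$. By Assumption 5 and the invariance of $\lambda$ under isometries,
$$\mathbb P_{\mathcal X}(B(x,\rho))\ge p_0\lambda\big(B(x,\rho)\cap B(\tilde x,r)\big)=p_0\lambda\big(B(0,\rho)\cap B(\vec r,r)\big)>0.$$
This is Assumption 3 with the stated constant, so Theorem 2 applies. ∎

### A.5. Proof of Proposition 1

**(a)** Let $f$ be the identity on $\mathbb R^3$, with $L=1$ and $\epsilon=14.5$. The covering radius is $\rho=\epsilon/(2L)=7.25$, and $\rho^2>52$. Let $\mathcal X$ consist of the eight points
$$s_1,s_2=(\pm6,0,4),\qquad s_3,s_4=(0,\pm6,-4),$$
$$t_1,t_2=(\pm7,0,11),\qquad t_3,t_4=(0,\pm7,-11),$$
where odd indices take the upper sign. Let $\mathbb P_{\mathcal X}$ be uniform on $\{s_1,\dots,s_4\}$.

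*The hypotheses hold.* We have $\partial\mathcal Y=\mathcal X=f(\partial\mathcal X)$, and $f$ is $1$-Lipschitz. Since $\|t_j-s_j\|^2=50<\rho^2$, Assumption 3 holds with $\Lambda^L_\epsilon=1/4$.

*The two bounds.* The four balls $B(s_j,\rho)$ cover $\mathcal X$, so $\delta_M\le4(3/4)^M$. Since $\|s_j\|^2=52$, the ball $B(0,\rho)$ contains every $s_j$. The two balls of radius $\rho$ centered at $(0,0,\pm11)$ contain all the $t_j$. Hence $\delta_M^{\rm ext}\le3(3/4)^M$.

*The failure probability.* The unit vector $u=(4,0,3)/5$ satisfies
$$u\cdot s_2=u\cdot s_3=u\cdot s_4=-2.4,\qquad u\cdot t_1=12.2.$$
If $s_1$ is not among the first $M$ samples, then $t_1$ is at distance at least $14.6>\epsilon$ from $\hat{\mathcal Y}^M$, and both conclusions of Theorem 2 fail. The isometries $(a,b,c)\mapsto(-a,b,c)$ and $(a,b,c)\mapsto(b,a,-c)$ generate a group that permutes the pairs $(s_j,t_j)$ transitively. The same failure therefore occurs whenever any $s_j$ is missed. By Bonferroni's inequality, this happens with probability at least
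$$4(3/4)^M-6(1/2)^M.$$
This exceeds $3(3/4)^M$ whenever $(3/2)^M>6$, that is, for $M\ge5$. By Theorem 2, the failure probability is also at most $\delta_M\le4(3/4)^M$, so its ratio to $\delta_M$ tends to $1$.

**(b)** Write $\rho=\epsilon/(2L)$, and take a minimal cover of $\partial\mathcal X$ by balls of radius $\rho$ with arbitrary centers. By minimality, the $j$-th ball contains a point $b_j\in\partial\mathcal X$. Set $A_j=\mathcal X\cap B(b_j,\rho)$, which has probability at least $\Lambda^L_\epsilon$.

Each $y\in\partial\mathcal Y$ equals $f(x)$ for some $x\in\partial\mathcal X$. If $x$ lies in the $j$-th ball of the cover, then $\|x-b_j\|\le2\rho$, so $A_j\subseteq B(x,3\rho)$ and $f(A_j)\subseteq B(y,3\epsilon/2)$. Lemma 1, applied with $3\epsilon/2$ in place of $\epsilon$, gives the claim. ∎
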